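# A Short Proof That Randomized Tailored Scores Elicit Imprecise Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster who cannot commit to one probability distribution may still be able to name a set of them, and a decision-maker (DM) would like that set to be reported honestly. Singh, Chau and Muandet (2025) showed that this can be arranged by paying a share of the DM's utility under a randomly drawn linear aggregation rule. Their proof encodes a credal set by the optimal actions at its extreme points and rests on several auxiliary results. We prove their theorem in two short steps from the definitions. If two credal sets differ, then with positive probability the random mixture of one of them falls outside the other. On that event the forecaster is in effect misreporting a precise belief, which is strictly penalized. The argument covers all credal sets, allows infinite penalties, and needs no continuity of the score.

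## 1 Introduction

Decisions about weather, credit or medical treatment often rely on probabilities supplied by someone else. Strictly proper scoring rules give the supplier a reason to be honest, because the true belief is the only report that maximizes the expected payment (Brier, 1950; Savage, 1971; Gneiting and Raftery, 2007).

This guarantee presupposes a single distribution. A forecaster whose models put the chance of frost anywhere between 20% and 40% holds an *imprecise* belief. For such beliefs, the direct analogue of strict properness runs into impossibility theorems (Seidenfeld et al., 2012; Mayo-Wilson and Wheeler, 2016; Schoenfield, 2017).

Singh, Chau and Muandet (2025), henceforth SCM, found a way around this obstacle. The DM announces a distribution $\theta$ over ways of weighting the members of a forecast, and the forecaster uses the same random weighting to evaluate reports. Their main result, Theorem 5.4, states that strict properness for precise forecasts extends to imprecise forecasts whenever $\theta$ has full support.

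Their proof recovers the belief one extreme point at a time. It uses properness for each aggregation rule, a characterization of strictness derived from the convex representation of scoring rules, an encoding of credal sets by sets of actions, and results on extreme points. We observe that the belief need not be recovered. It suffices to find one event of positive probability on which a misreport loses, and the closedness of credal sets provides such an event.

**Our contributions.** The mechanism and the theorem are due to SCM. We add the following.

- We give a two-step proof of the theorem that uses none of their lemmas, no representation theorem, and no extreme points.
- The proof removes a gap in the original argument, which evaluates an almost-sure identity at weights that may have probability zero.
- We construct a distribution $\theta$ that has full support for all credal sets at once, including those with infinitely many extreme points.

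Section 2 fixes notation and Section 3 describes the mechanism. Section 4 states the results and compares the two proofs. Sections 5 and 6 cover earlier work and the scope of the argument. Proofs are in the appendix. The whole proof of the main theorem is Appendix A.1.

## 2 Preliminaries

Let $\mathcal O$ be a finite set of at least two outcomes, and let $\Delta(\mathcal O)$ be the simplex of distributions on it. For $f:\mathcal O\to\mathbb R\cup\{-\infty\}$, write $\mathbb E_p[f]=\sum_o p(o)f(o)$, with $0\cdot(-\infty)=0$. The convex hull of a set $\mathcal P$ is $\operatorname{co}(\mathcal P)$, and $\delta_x$ is the point mass at $x$.

### 2.1 Precise Scoring Rules

A precise scoring rule pays $S(q,o)\in\mathbb R\cup\{-\infty\}$ for the report $q\in\Delta(\mathcal O)$ when $o$ occurs. All such rules are taken to be *regular*, meaning that $S(q,o)$ is finite whenever $q(o)>0$. We write $S(q;p):=\mathbb E_p[S(q,\cdot)]$ for the value of the report $q$ under the belief $p$.

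**Definition 2.1 (Strict properness).** The rule $S$ is *strictly proper* if $S(p;p)>S(q;p)$ for all $p\neq q$.

### 2.2 Imprecise Forecasts and Credal Sets

A *forecast* is a non-empty set $\mathcal P\subseteq\Delta(\mathcal O)$ whose convex hull, called its *credal set*, is closed. Closedness is a standing assumption of SCM (their Appendix A.2).

Two forecasts are *equivalent*, written $\mathcal P\simeq\mathcal Q$, if every expected score has the same infimum and supremum over $\mathcal P$ as over $\mathcal Q$. A report is *truthful* if it is equivalent to the belief. An expectation under a finite mixture lies between the least and the greatest of the expectations under its components. Taking convex hulls therefore changes neither bound, and so

$$
\mathcal P\not\simeq\mathcal Q\quad\Longrightarrow\quad \operatorname{co}(\mathcal P)\neq\operatorname{co}(\mathcal Q). \tag{1}
$$

A *weighting* of $\mathcal P$ is a Borel probability measure on $\mathcal P$. The set $W(\mathcal P)$ of weightings carries the weak topology. For finite $\mathcal P$ it is the usual simplex of weight vectors. The mean

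$$
m(w):=\int p\,dw(p)
$$

is continuous in $w$, since its coordinates are integrals of bounded continuous functions. It lies in $\operatorname{co}(\mathcal P)$, since that set is closed and convex.

## 3 The Decision Framework for DM and Forecaster

This section restates the model of SCM. Beliefs and reports come from an arbitrary family $\mathbb F$ of forecasts. SCM place weights sometimes on a whole credal set and sometimes on its extreme points. Both conventions are covered: take $\mathbb F$ to consist of all credal sets, or of their sets of extreme points.

### 3.1 Fixed Linear Aggregations

**Definition 3.1 (Fixed linear aggregation).** A *fixed linear aggregation* $\lambda$ assigns a weighting $\lambda_{\mathcal P}\in W(\mathcal P)$ to each $\mathcal P\in\mathbb F$. An agent who holds $\mathcal P$ and uses $\lambda$ values a payoff $f$ at

$$
\int \mathbb E_p[f]\,d\lambda_{\mathcal P}(p)=\mathbb E_{m(\lambda_{\mathcal P})}[f]. \tag{2}
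$$

The equality is linearity of the integral. We call $m(\lambda_{\mathcal P})$ the *pool* of $\mathcal P$. For a belief $\mathcal P$ and a report $\mathcal Q$, we abbreviate

$$
p_\lambda:=m(\lambda_{\mathcal P}),\qquad q_\lambda:=m(\lambda_{\mathcal Q}).
$$

**Definition 3.2 (Full support).** A distribution $\theta$ over fixed linear aggregations has *full support* if $\theta(\lambda_{\mathcal P}\in U)>0$ for every $\mathcal P\in\mathbb F$ and every non-empty open $U\subseteq W(\mathcal P)$.

SCM do not specify how weights are matched across different forecasts, so we allow any joint law of $\lambda_{\mathcal P}$ and $\lambda_{\mathcal Q}$. Definition 3.2 follows from full support on any parameter space for which each map $\lambda\mapsto\lambda_{\mathcal P}$ is continuous with dense range, because the preimage of $U$ is then open and non-empty. In particular, it holds when forecasts are lists $(p_1,\dots,p_n)$ and $\lambda_{\mathcal P}=\sum_i t_i\delta_{p_i}$ for a weight vector $t$ with full support on the simplex.

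### 3.2 Randomized Tailored Scoring Rules

The DM has an arbitrary action set $\mathcal A$ and a utility $u:\mathcal A\times\mathcal O\to\mathbb R\cup\{-\infty\}$. For each $q\in\Delta(\mathcal O)$, the DM selects a maximizer $a_q^*$ of $\mathbb E_q[u(a,\cdot)]$. By (2), a DM who receives $\mathcal Q$ and aggregates with $\lambda$ takes the action $a^*_{q_\lambda}$.

**Definition 3.3 (Randomized tailored scoring rule).** Fix shares $k_\lambda\ge0$ and fees $c_\lambda\ge 0$, and put

$$
S_\lambda(q,o):=k_\lambda u(a_q^*,o)+c_\lambda .
$$

After the report $\mathcal Q$ is made, the rule $s_\theta$ draws $\lambda\sim\theta$ and pays $S_\lambda(q_\lambda,o)$.

Thus $S_\lambda$ is the rule that a precise report faces under $\lambda$. SCM also allow an arbitrary payment for aggregations that $\theta$ never draws, which affects no expectation.

The forecaster aggregates the payment with $\lambda$ and then averages over $\theta$. By (2), the value of reporting $\mathcal Q$ under the belief $\mathcal P$ is

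$$
V_\theta^{\mathcal P}(\mathcal Q)=\mathbb E_{\lambda\sim\theta}\big[S_\lambda(q_\lambda;p_\lambda)\big]. \tag{3}
$$

As is implicit in SCM, the functions of $\lambda$ that appear here are measurable and the truthful value $V_\theta^{\mathcal P}(\mathcal P)$ is finite. A misreport may have value $-\infty$.

**Definition 3.4 (Strict properness of $s_\theta$).** The rule $s_\theta$ is *strictly proper for precise distributions* if every $S_\lambda$ is strictly proper. It is *strictly proper for imprecise forecasts* if

$$
V_\theta^{\mathcal P}(\mathcal P)>V_\theta^{\mathcal P}(\mathcal Q)\qquad\text{for all }\mathcal P,\mathcal Q\in\mathbb F\text{ with }\mathcal P\not\simeq\mathcal Q .
$$

SCM impose the first condition for every $\lambda$ in the sentence preceding their theorem. Appendix B comments on this and the other conventions. The main proof does not depend on that appendix.

## 4 Strictly Proper Scores for Imprecise Forecasts

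**Theorem 4.1 (SCM, Theorem 5.4).** *Suppose that $s_\theta$ is strictly proper for precise distributions and that $\theta$ has full support over the fixed linear aggregations. Then $s_\theta$ is strictly proper for imprecise forecasts.*

The idea can be read from (3). Given $\lambda$, the forecaster behaves like a precise forecaster who believes $p_\lambda$ and reports $q_\lambda$. A misreport therefore never gains, and it loses whenever the two pools differ. Each pool is confined to its own credal set, while full support lets it come close to any member of its forecast. So the pools of two different credal sets cannot agree almost surely. Appendix A.1 gives the proof.

**Comparison with the original proof.** SCM also begin with the fact that no draw of $\lambda$ favours a misreport (their Proposition 4.9). They then argue in three stages:

1. If a report ties with the truth on average, it ties at every $\lambda$, and in particular at the point masses on extreme points.
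2. A tie at an extreme point forces the same optimal action. This uses their Lemma 4.10, which is proved from the representation theorem of Gneiting and Raftery (2007).
3. These actions determine the credal set. This is their Lemma 5.3, which relies on their results relating equivalence to extreme points.

The first stage needs a further argument. A non-negative function with zero mean vanishes only almost surely, and the point masses form a null set under the uniform distribution used in their simulation. The third stage needs distinct distributions to have distinct optimal actions. The hypothesis of the theorem does imply this. However, Lemma 5.3 as stated assumes only that optimal actions are unique, which is not enough when one action strictly dominates all others.

Our proof replaces all three stages by one open set of weightings, and neither difficulty arises.

The next result shows that the support hypothesis can be met for all credal sets simultaneously. Let $\pi_{\mathcal P}(z)$ be the point of the credal set $\mathcal P$ nearest to $z$ in Euclidean distance.

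**Proposition 4.2.** *Let $\mathbb F$ consist of all credal sets. Draw $N\ge1$ with $\Pr(N=n)=2^{-n}$, draw $z_1,\dots,z_N$ independently and uniformly from $\Delta(\mathcal O)$, and set*

$$
\lambda_{\mathcal P}=\frac1N\sum_{i=1}^N\delta_{\pi_{\mathcal P}(z_i)} .
$$

*The law of $\lambda$ has full support.*

Now take $\mathcal A=\Delta(\mathcal O)$, let $u$ be the quadratic or logarithmic score, and set $k_\lambda=1$ and $c_\lambda=0$. With this $\theta$, we obtain an explicit rule that is strictly proper for every credal set.

## 5 Related Work

The closest work is that of SCM, and we know of no proof of their theorem other than theirs. Besides the model, we take two observations from them: a fixed linear aggregation acts through a single pooled distribution, and properness holds separately for each draw. Their construction builds on tailored scoring rules (Savage, 1971; Johnstone et al., 2011). Linear pools go back to Stone (1961), and random dictatorship as an incentive device to Gibbard (1977).

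The second step of our proof is a classical principle: a mixture of proper scores is strictly proper if every misreport is detected with positive probability. It underlies the scores of Matheson and Winkler (1976) and the mixture representation of Schervish (1989). Pic et al. (2024) systematically construct proper scores by transforming forecasts and aggregating the results. Full-support randomization also appears in the decision markets of Chen et al. (2011). What we add is the first step, which verifies the detection condition for credal sets.

Other approaches to imprecise beliefs use different decision criteria. Fröhlich and Williamson (2024) work with worst-case expected loss and show that each inequivalent report is strictly worse for some loss function. Schmidt (2019) identifies belief intervals from mixtures of bets. Schervish et al. (2025) compare elicitation under E-admissibility, maximality and $\Gamma$-maximin. Our proof uses none of these results.

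## 6 Discussion

Randomized aggregation turns the elicitation of a set into the elicitation of a random point of that set. By (3), when the precise rules are strictly proper, a misreport is strictly worse exactly when its pool differs from the truthful pool with positive probability. Full support is one convenient way to ensure this. The DM's actions matter only in that they produce strictly proper rules $S_\lambda$, and any other such rules would serve equally well.

The behavioural assumption of SCM remains essential: the forecaster must evaluate reports by the announced random aggregation. The theorem makes no claim about a forecaster who uses another criterion, such as dominance or the worst case. This is why it is consistent with the impossibility results.

## References

Brier, G. W. (1950). Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78, 1–3.

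Chen, Y., Kash, I. A., Ruberry, M., and Shnayder, V. (2011). Decision markets with good incentives. *Workshop on Internet and Network Economics (WINE)*.

Fröhlich, C., and Williamson, R. C. (2024). Scoring rules and calibration for imprecise probabilities. arXiv:2410.23001.

Gibbard, A. (1977). Manipulation of schemes that mix voting with chance. *Econometrica* 45, 665–681.

Gneiting, T., and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association* 102, 359–378.

Johnstone, D. J., Jose, V. R. R., and Winkler, R. L. (2011). Tailored scoring rules for probabilities. *Decision Analysis* 8, 256–268.

Matheson, J. E., and Winkler, R. L. (1976). Scoring rules for continuous probability distributions. *Management Science* 22, 1087–1096.

Mayo-Wilson, C., and Wheeler, G. (2016). Scoring imprecise credences: A mildly immodest proposal. *Philosophy and Phenomenological Research*.

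Pic, R., Dombry, C., Naveau, P., and Taillardat, M. (2024). Proper scoring rules for multivariate probabilistic forecasts based on aggregation and transformation. arXiv:2407.00650.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66, 783–801.

Schervish, M. J. (1989). A general method for comparing probability assessors. *Annals of Statistics* 17, 1856–1879.

Schervish, M. J., Seidenfeld, T., Gong, R., Kadane, J. B., and Stern, R. B. (2025). Elicitation for sets of probabilities and distributions. *ISIPTA*, PMLR 290, 242–251.

Schmidt, P. (2019). Eliciting ambiguity with mixing bets. arXiv:1902.07447.

Schoenfield, M. (2017). The accuracy and rationality of imprecise credences. *Noûs* 51, 667–685.

Seidenfeld, T., Schervish, M. J., and Kadane, J. B. (2012). Forecasting with imprecise probabilities. *International Journal of Approximate Reasoning* 53, 1248–1261.

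Singh, A., Chau, S. L., and Muandet, K. (2025). Truthful elicitation of imprecise forecasts. arXiv:2503.16395.

Stone, M. (1961). The opinion pool. *Annals of Mathematical Statistics* 32, 1339–1342.

# Appendix

## A Proofs of Results in Section 4

### A.1 Proof of Theorem 4.1

Let $\mathcal P\not\simeq\mathcal Q$. By (1), $\operatorname{co}(\mathcal P)\ne\operatorname{co}(\mathcal Q)$.

**Step 1: The pools differ with positive probability.** If each forecast were contained in the convex hull of the other, the two hulls would coincide. The claim of this step is symmetric in $\mathcal P$ and $\mathcal Q$, so we may assume that some $x\in\mathcal P$ lies outside $\operatorname{co}(\mathcal Q)$. The set

$$
U=\{w\in W(\mathcal P): m(w)\notin\operatorname{co}(\mathcal Q)\}
$$

contains $\delta_x$. It is open because $m$ is continuous and $\operatorname{co}(\mathcal Q)$ is closed. By full support, $\lambda_{\mathcal P}\in U$ with positive probability. On this event $p_\lambda\notin\operatorname{co}(\mathcal Q)$ while $q_\lambda\in\operatorname{co}(\mathcal Q)$, so $p_\lambda\neq q_\lambda$.

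**Step 2: Different pools cost the forecaster.** By (3),

$$
V_\theta^{\mathcal P}(\mathcal P)-V_\theta^{\mathcal P}(\mathcal Q)
=\mathbb E_{\lambda\sim\theta}\big[S_\lambda(p_\lambda;p_\lambda)-S_\lambda(q_\lambda;p_\lambda)\big].
$$

Each $S_\lambda$ is strictly proper, so the integrand is non-negative everywhere and positive wherever $p_\lambda\ne q_\lambda$. By Step 1, its expectation is positive, possibly $+\infty$. ∎

### A.2 Proof of Proposition 4.2

Let $\mathcal P$ be a credal set and let $U\subseteq W(\mathcal P)$ be open and non-empty. Finitely supported measures with rational weights are weakly dense in $W(\mathcal P)$. Hence $\frac1n\sum_i\delta_{p_i}\in U$ for some $n$ and some $p_1,\dots,p_n\in\mathcal P$, with repetitions allowed.

Projection onto a closed convex set is continuous and fixes that set. Therefore

$$
\Big\{(z_1,\dots,z_n)\in\Delta(\mathcal O)^n:\ \tfrac1n\textstyle\sum_i\delta_{\pi_{\mathcal P}(z_i)}\in U\Big\}
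$$

is open in $\Delta(\mathcal O)^n$ and contains $(p_1,\dots,p_n)$. It thus has positive uniform measure. Since $\Pr(N=n)>0$, it follows that $\theta(\lambda_{\mathcal P}\in U)>0$. ∎

## B Remarks on the Hypotheses

Write $S(q,o):=u(a_q^*,o)$, so that $S_\lambda=k_\lambda S+c_\lambda$. The precise hypothesis of Theorem 4.1 says that $S$ is strictly proper and every $k_\lambda$ is positive.

**Finiteness.** The truthful value is finite whenever $k_\lambda$ and $c_\lambda$ are $\theta$-integrable. Indeed, if $\bar q$ is the uniform distribution, properness of $S$ gives

$$
\min_o S(\bar q,o)\le S(p;p)\le\max_o S(\delta_o,o)\qquad\text{for all }p,
$$

and both bounds are finite by regularity.

**Ties.** The theorem still holds if the DM breaks ties in a way that depends on $\lambda$ or on the whole report. Step 2 needs only that no action is optimal for two distributions $p\neq q$. If $a$ were such an action, then $r=(p+q)/2$ would give the contradiction

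$$
S(r;r)\ge\mathbb E_r[u(a,\cdot)]=\tfrac12S(p;p)+\tfrac12S(q;q)>\tfrac12S(r;p)+\tfrac12S(r;q)=S(r;r).
$$

In particular, the hypothesis forces $\mathcal A$ to be infinite. SCM introduce a finite action set but use $\mathcal A=[0,1]$ in their simulation, which is why we leave $\mathcal A$ unrestricted.

**Equivalent reports.** The proof of SCM also records that equivalent reports have the same value. In both of their conventions, $\mathbb F$ contains one forecast per credal set, so this follows from the converse of (1). For that converse, strictly separate a point of one credal set from the other credal set by a linear functional. This functional is the expected score of a rule that ignores the report, so the two forecasts are not equivalent.

**Strictness for every $\lambda$.** One might assume only that the averaged rule $\mathbb E_\theta[k_\lambda]S+\mathbb E_\theta[c_\lambda]$ is strictly proper. This makes $S$ strictly proper, so Theorem 4.1 applies if the shares are positive. If the shares may vanish, the weaker assumption does not suffice, as Appendix C shows.

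## C A Worked Example

Let $\mathcal O=\{0,1\}$, $\mathcal A=[0,1]$, $u(a,o)=-(o-a)^2$ and $c_\lambda=0$. Identify a distribution with the probability it gives to $1$. Then $a_q^*=q$ and $S(p;p)-S(q;p)=(p-q)^2$. An aggregation $t\in[0,1]$ pools the interval $[q_1,q_2]$ to $(1-t)q_1+tq_2$.

First let $t$ be uniform and $k_t=1$. This is the setting that SCM simulate, with squared error counted as a loss. For $\mathcal P=[p_1,p_2]$, $\mathcal Q=[q_1,q_2]$ and $d_i=p_i-q_i$, the identity in Step 2 becomes

$$
V_\theta^{\mathcal P}(\mathcal P)-V_\theta^{\mathcal P}(\mathcal Q)
=\int_0^1\big((1-t)d_1+td_2\big)^2dt
=\frac{d_1^2+d_1d_2+d_2^2}{3}\ \ge\ \frac{d_1^2+d_2^2}{6}.
$$

The loss vanishes only when both endpoints are correct.

Now let $\theta=\frac12\delta_{1/2}+\frac12\mathrm{Unif}[0,1]$, with $k_{1/2}=1$ and $k_t=0$ for all other $t$. Then $\theta$ has full support and the averaged precise rule is strictly proper. Yet a forecaster who believes $[0.4,0.6]$ loses nothing by reporting $\{0.5\}$. Strictness of each $S_\lambda$ therefore cannot be replaced by strictness of their average.
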